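# Optimal or Random: A Short Proof of the Sparsification Bound for Submodular Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Large facility location problems are often solved after discarding all but the $t$ largest benefits in each row. Lindgren, Wu, and Dimakis proved that, when $k$ of $n$ columns are to be chosen, this loses at most half of the optimal value as soon as $\frac nt(1+\ln t)\le k$. Their proof rests on a dominating set lemma. In this paper we prove the same theorem with no lemma and no use of submodularity: either the original optimum or a uniformly random set already collects half of the optimal value in the sparse matrix. The same observation about rows shows that the sparse greedy algorithm is a $(1-1/e-\epsilon)$-approximation once $t\ge\frac{n}{\epsilon k}$.

## 1 Introduction

Submodular facility location (SFL) is a standard objective for summarizing data. We choose $k$ of the $n$ columns of a nonnegative benefit matrix, and each row earns its largest entry among the chosen columns. The greedy algorithm attains a $1-1/e$ fraction of the optimum [1, 2], but it is slow on large dense matrices. Wei, Iyer, and Bilmes therefore proposed keeping only the $t$ largest entries of each row [3].

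Lindgren, Wu, and Dimakis [4] showed that this preserves half of the optimum on every instance whenever $\frac nt(1+\ln t)\le k$, and they later extended the result to other factors [5]. Their argument has three steps. They first use the probabilistic method to construct a small set that dominates every row of the nearest neighbor graph. They then add this set to the optimum, so that the sparse and dense objectives agree. Finally, they use submodularity to return to $k$ elements.

The earlier argument closest to ours is due to Bateni, Esfandiari, and Mirrokni [6, Lemma 2.4]. It concerns maximum coverage, which is the case of 0/1 benefits. They show that capping row degrees at $\frac{n}{\epsilon k}\log\frac1\epsilon$ loses at most an $\epsilon$ fraction of the optimum. To do so they build a hybrid solution, deleting $\epsilon k$ random elements of the optimum and inserting $\epsilon k$ random columns. Like them, we separate the rows into two kinds and serve one kind with random columns.

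We show that the theorem of [4] needs neither a dominating set nor a hybrid solution. If most of the optimal value survives sparsification, we use the optimum unchanged. If most of it is erased, then most of it comes from rows with $t$ alternatives that are at least as good, and a uniformly random set works. Both candidates are feasible as they stand, and the whole proof is one expectation. Taking the better of two complementary solutions is a familiar device, used for example for MAX SAT by Goemans and Williamson [7].

Section 3.1 contains the complete proof. Section 3.2 is a supplement that gives a stronger guarantee for the greedy algorithm.

## 2 Problem Formulation and Background

**Submodular Facility Location (SFL) Problem.** The input is a set $V$ of $n$ columns, a finite set $I$ of rows, a matrix $C\in\mathbb R_{\ge0}^{I\times V}$, and a positive integer $k$. The goal is to attain

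$$\mathrm{OPT}=\max_{A\subseteq V,\ |A|\le k}F(A),\qquad\text{where}\quad F(A)=\sum_{i\in I}\max_{j\in A}C_{ij}.$$

A maximum over the empty set is zero. The theorem of [4] is stated for $|I|=n$, but we allow any number of rows.

Given a positive integer $t$, let $N_i$ be the set of columns holding the $t$ largest entries of row $i$, with ties broken arbitrarily. The sparsified matrix has $C'_{ij}=C_{ij}$ for $j\in N_i$ and $C'_{ij}=0$ otherwise. We write $F_t$ for its objective, and $O_t$ for any maximizer of $F_t$ among sets of size at most $k$. Since $C\ge C'$ entrywise,

$$F(O_t)\ \ge\ F_t(O_t)\ \ge\ F_t(A)\qquad\text{whenever } |A|\le k. \tag{1}$$

We assume $t,k\le n$. Otherwise sparsification loses nothing: either no entry is erased, or $V$ is feasible and $F_t(V)=F(V)$.

## 3 Guarantees for Sparsified Benefit Matrices

### 3.1 Approximation Guarantee

**Theorem 1** ([4, Theorem 1]). *Let $t^*(n,k)$ be the least positive integer $t$ with*

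$$\frac nt(1+\ln t)\le k. \tag{2}$$

*Then $F(O_t)\ge\frac12\mathrm{OPT}$ for every $t\ge t^*(n,k)$.*

The left side of (2) is decreasing for $t\ge1$, so every $t\ge t^*(n,k)$ satisfies (2).

*Proof.* Let $O$ be an optimal set of size $k$ for $F$. Let $j_i$ be a best column of $O$ for row $i$, and let $w_i=C_{ij_i}$. Call row $i$ *kept* if $j_i\in N_i$, and *lost* otherwise. In the sparsified matrix,

> $(*)$ a kept row earns $w_i$ from the column $j_i$, and a lost row earns at least $w_i$ from each of the $t$ columns in $N_i$.

The second claim holds because those $t$ columns were all ranked ahead of $j_i$.

Write $\mathrm{OPT}=a+b$, where $a$ and $b$ are the sums of $w_i$ over the kept and lost rows respectively. If $a\ge b$, then $F_t(O)\ge a\ge\frac12\mathrm{OPT}$, and we are done by (1).

If $a<b$, let $R$ be a uniformly random $k$-element subset of $V$, and put $q=\frac1{et}<\frac12$. By (2),

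$$\Pr[j_i\in R]=\frac kn\ge\frac1t\ge q,\qquad \Pr[R\cap N_i=\emptyset]\le\Big(1-\frac tn\Big)^k\le e^{-tk/n}\le q.$$

(Draw the elements of $R$ one at a time. Until $N_i$ is hit, each draw hits it with probability at least $t/n$.) Thus (1) and $(*)$ give

$$F(O_t)\ \ge\ \mathbb E\,F_t(R)\ \ge\ qa+(1-q)b\ =\ \frac{a+b}2+\Big(\frac12-q\Big)(b-a)\ \ge\ \frac12\mathrm{OPT}.\qquad\blacksquare$$

The term $qa$ is the reason no dominating set is needed. A random set may miss some lost rows, but it also picks up some kept rows by chance. In the critical case $a=b$, the second effect pays for the first.

### 3.2 The Greedy Algorithm

The set $O_t$ is hard to compute in general. In practice one starts from the empty set and, $k$ times, adds the column that increases $F_t$ the most. Call the resulting set $G$. Combining Theorem 1 with the classical guarantee gives $F(G)\ge\frac12(1-1/e)\mathrm{OPT}$, a factor of about $0.316$.

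We can do better by using $(*)$ inside the analysis of greedy. Comparing greedy with a fractional solution and iterating is the classical method [1, 2]. Our only addition is the choice of weights.

**Theorem 2.** *For any $1\le t,k\le n$, let $L=k+\frac{n-k}{t}$. Then*

$$F(G)\ \ge\ F_t(G)\ \ge\ \big(1-e^{-k/L}\big)\mathrm{OPT}.$$

*Proof.* Take $O$ and $w_i$ as above. Give column $j$ the weight $x_j=1$ if $j\in O$ and $x_j=1/t$ otherwise, so that the weights sum to $L$. By $(*)$, which does not depend on (2), the columns with $C'_{ij}\ge w_i$ have total weight at least $1$ in every row $i$.

Let $A$ be the current greedy set and let $\beta_i=\max_{j\in A}C'_{ij}$. Adding column $j$ increases $F_t$ by $g_j=\sum_i\max(C'_{ij}-\beta_i,0)$. Hence

$$L\max_j g_j\ \ge\ \sum_i\sum_j x_j\max(C'_{ij}-\beta_i,0)\ \ge\ \sum_i\max(w_i-\beta_i,0)\ \ge\ \mathrm{OPT}-F_t(A).$$

After each step, the gap $\mathrm{OPT}-F_t(A)$ is therefore at most $1-1/L$ times its previous value. Since $L\ge1$, the final gap is at most $(1-1/L)^k\,\mathrm{OPT}\le e^{-k/L}\,\mathrm{OPT}$. $\blacksquare$

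**Corollary 3.** *Both $F(G)$ and $F(O_t)$ are at least*

*(a) $0.55\,\mathrm{OPT}$, if $t\ge t^*(n,k)$;*

*(b) $(1-1/e-\epsilon)\,\mathrm{OPT}$, if $\epsilon>0$ and $t\ge\frac{n}{\epsilon k}$;*

*(c) $\frac1{\ell+2}\mathrm{OPT}$, if $\ell>0$ and $t\ge\frac n{\ell k}$.*

*Proof.* By (1), the bound of Theorem 2 also holds for $F(O_t)$. Note that $L/k=1+\frac n{tk}-\frac1t$.

(a) By (2), $L/k\le1+h(t)$, where $h(t)=y-\frac1t$ and $y=\frac1{1+\ln t}$. The function $h$ vanishes at $1$ and tends to $0$ at infinity. At a critical point we have $\frac1t=y^2$, so $h=y-y^2\le\frac14$ there. Hence $L/k\le\frac54$, and $1-e^{-4/5}>0.55$.

(b) Here $k/L\ge\frac1{1+\epsilon}$. Since $e^{-z}$ is $1$-Lipschitz for $z\ge0$, we have $e^{-1/(1+\epsilon)}\le1/e+\epsilon$.

(c) Here $k/L\ge\frac1{\ell+1}$, and $1-e^{-z}\ge\frac z{1+z}$ for $z\ge0$. $\blacksquare$

Part (a) is a second, deterministic proof of Theorem 1, and it shows that greedy itself exceeds the factor of one half. Part (b) removes the logarithmic factor from the sparsity used in [5], and in [6] for coverage, to reach $1-1/e-\epsilon$. Those papers also show that the sparse optimum is within a factor $1-\epsilon$ of the dense optimum, which we do not claim at this sparsity. Part (c) implies the factor $\frac1{2\ell}$ of [4, Corollary 3] for every integer $\ell\ge2$, and the case $\ell=1$ of that corollary is Theorem 1.

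## References

[1] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810, 1977.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14(1):265–294, 1978.

[3] K. Wei, R. Iyer, and J. Bilmes. Fast multi-stage submodular maximization. In *ICML*, 2014.

[4] E. M. Lindgren, S. Wu, and A. G. Dimakis. Sparse and greedy: Sparsifying submodular facility location problems. In *NIPS Workshop on Optimization for Machine Learning*, 2015.

[5] E. M. Lindgren, S. Wu, and A. G. Dimakis. Leveraging sparsity for efficient submodular data summarization. In *NIPS*, 2016. arXiv:1703.02690.

[6] M. Bateni, H. Esfandiari, and V. Mirrokni. Almost optimal streaming algorithms for coverage problems. *arXiv:1610.08096*, 2016.

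[7] M. X. Goemans and D. P. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics*, 7(4):656–666, 1994.
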